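# The Cost of Extracting Certainty: A Sharp Time–Label Trade-off for Transductive Pairwise Classification under LWE

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang and Jin showed that a partition can be recovered from about $\mu s\log s$ random labeled examples if its class indicators lie in the top $s$-dimensional eigenspace of a similarity matrix and this space has coherence $\mu$. We show that, if Learning with Errors (LWE) is hard, efficient algorithms need this many examples even when the similarity matrix determines the partition, so that an unbounded algorithm needs none. We consider a fixed number $r$ of balanced classes and $\mu$ bounded away from 1. For $m$ labeled examples with $N$ labeled pairs among them, let $\lambda=m(1-e^{-4N/(rm)})/(\mu s)$. The threshold for exact recovery in polynomial time is $\lambda=\ln s$. If LWE is nearly exponentially hard, then at $\lambda=\alpha\ln s$ with $0<\alpha<1$ the optimal running time is $2^{s^{1-\alpha+o(1)}}$. Moreover, no algorithm with a smaller time exponent improves on the error exponent attained in polynomial time. The matching upper bounds are unconditional.

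## 1 Introduction

In transductive pairwise classification we must decide which pairs among $n$ examples share a class. We receive a similarity matrix, together with the answers for some pairs inside a random set of $m$ examples. Yang and Jin [1] proved an exact recovery guarantee for the case where the top $s$ eigenvectors span the class indicators and have coherence $\mu$. It requires $m\ge 8\mu s\log(m^2s)$ examples and $512\,p_{\min}^{-2}\,m\log^2(2m)$ labeled pairs, where $p_{\min}$ is the smallest class proportion.

The obvious lower bound comes from coupon collecting. If the eigenspace consists of the functions that are constant on small cells, a cell missed by the sample could belong to any class. However, this only shows that some similarity matrices are ambiguous. The least squares step of [1] never uses the fact that indicators are 0/1 vectors, and a subspace that contains the true partition need not contain any other. In that case no labels are needed in principle. For noiseless Gaussian subspaces, lattice reduction even finds a planted binary vector efficiently [8, 9]. One may therefore hope for an efficient method that needs far fewer labels whenever the eigenspace is unambiguous.

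In this paper we rule out such a method, assuming that LWE is hard. The difficulty is that, just below the threshold, a learner may know the classes of all but $s^{\delta}$ of the cells. The problem must remain hard on this tiny random remainder, and auxiliary variables used to encode a hard problem would be revealed as well. We add a few linear equations that leave only one partition in the eigenspace. These equations are computationally indistinguishable from equations that carry almost no information about it.

To summarize, for a fixed number of balanced classes and coherence bounded away from 1:

- Under polynomial hardness of LWE, efficient exact recovery needs $(1-o(1))\mu s\ln s$ examples, even when the partition is uniquely and stably determined. The constant 1 is attained.
- Under near-exponential hardness, we determine the trade-off among examples, pairs and running time, to first order in the exponents.
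- Under polynomial hardness, an efficient learner that chooses its examples adaptively still needs $(1-o(1))s$ of them.

## 2 Related Work

Matrix completion with side information has been analyzed for entries sampled from the whole matrix [2, 3], most recently with noise and inexact features [4]. Coupon-collector lower bounds are standard in matrix completion and subsampled regression [5, 6]. Lower bounds are also known for pairwise clustering with a side graph [7]. These bounds are statistical: they exhibit several answers consistent with the data. They give nothing once the eigenspace determines the answer.

Gaps between statistical and efficient sample complexity were first proved for specially designed concept classes, using cryptography [10, 11]. Blanc et al. [12] obtained gaps from worst-case assumptions on NP, with efficient sample complexity tight up to constant factors under the exponential time hypothesis. Our assumptions are cryptographic. In return, we treat the subspace model of [1] and obtain the leading constant at every time scale $2^{s^\beta}$. LWE has also been used to show that structured 0/1 programs are hard [13].

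Our construction borrows two ideas. One is the additive homomorphism of Regev's encryption [14]. The other is the switch between binding and lossy keys of Peikert and Waters [15]. Hash functions that bind a hidden feature of their input are developed in [16, 17, 18]. Our step is to bind the Hamming distance to the true classes using only real linear equations in the indicators, so that the hash becomes an incoherent eigenspace. The dimension-counting argument for our algorithm follows the idea of Karger's matroid sampling [19].

## 3 The Problem and A Simple Construction

We define the problem, and then present the hard instances and the matching algorithm.

### 3.1 Problem Definition

Fix $r\ge2$ and $\mu_0>1$. We let $s\to\infty$, with $\mu\ge\mu_0$ and with $\mu,m,n$ at most polynomial in $s$. Implicit constants may depend on $r$ and $\mu_0$. "With high probability" means with probability $1-o(1)$.

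Let $G\in\{0,1\}^{n\times r}$ have the class indicators as its columns, so that the label matrix is $Z=GG^\top$. Let $p_k$ be the proportion of class $k$. Let $\mathcal U$ be the top $s$-dimensional eigenspace of the similarity matrix $S$, and let $P$ be the orthogonal projector onto it. An instance is **admissible** if

$$\text{the columns of }G\text{ lie in }\mathcal U,\qquad \max_i P_{ii}\le \frac{\mu s}{n},\qquad \max_k\Big|p_k-\frac1r\Big|\le s^{-1/3}.$$

It has **margin** $\gamma$ if every $\mathbf h\in\{0,1\}^n$ satisfies

$$\|\mathbf h-P\mathbf h\|^2\ \ge\ \gamma\min_{\mathbf c\in\{0,1\}^r}\|\mathbf h-G\mathbf c\|^2 .$$

A positive margin means that the only 0/1 vectors in $\mathcal U$ are unions of classes. Then $S$ determines $Z$ without any labels.

We draw $m$ examples independently and uniformly. Each pair of draws is labeled with its entry of $Z$, independently with probability $\rho$. Thus $N=\rho\binom m2$ is the expected number of labeled pairs. We measure the supervision by

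$$\lambda=\frac{m\,(1-e^{-4N/(rm)})}{\mu s}\ \le\ \frac{\min\{m,\,4N/r\}}{\mu s}. \tag{1}$$

A learner receives $S$, the draws and the labels, and outputs a matrix $Z'$. Its loss is $L=\|Z'-Z\|_F^2/n^2$. For lower bounds, learners are randomized Boolean circuits, which covers algorithms with the corresponding running time. For upper bounds, we count arithmetic operations given a basis of $\mathcal U$.

### 3.2 A Simple Construction

Choose integers $\ell,w$ with

$$\ln^2s\le \ell\le w\le s,\qquad \frac{\ell\ln w}{w}=o(e^{-\lambda}). \tag{2}$$

Let $q\le 2w^2$ be the least prime that is at least $w^2$. Set

$$J=\lfloor s/w\rfloor,\qquad d=\ell+r,\qquad t=s+Jd=(1+o(1))s,\qquad B=r\ell+1.$$

**The classes.** Take $\nu=\lfloor\mu s\rfloor$ cells of $b$ examples each, so $n=\nu b$. Here $b$ is any polynomially bounded positive integer. For large $b$, sampling with and without replacement agree with high probability.

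The first $t$ cells are *random cells*. They receive independent uniform classes $y_1,\dots,y_t$, with indicator matrix $Y\in\{0,1\}^{t\times r}$. The other cells are divided as evenly as possible into $r$ *anchors*, and anchor $k$ belongs to class $k$. Each anchor has $\Omega(\nu)$ cells.

For $\mathbf x\in\mathbb R^t$ and $\mathbf c\in\mathbb R^r$, let $u(\mathbf x,\mathbf c)\in\mathbb R^n$ equal $x_j$ on random cell $j$ and $c_k$ on anchor $k$.

**The equations.** Divide the random cells as evenly as possible into $J$ groups. Each group has at most $3w$ cells. For each group $I$, independently draw uniform matrices $A\in\mathbb Z_q^{\ell\times I}$ and $R\in\mathbb Z_q^{r\times\ell}$. Also draw $E\in\mathbb Z^{r\times I}$, whose entries are independent $\mathcal N(0,\ell)$ variables rounded to integers. Put

$$M_I=\begin{pmatrix}A\\ RA+E+B\,Y_I^\top\end{pmatrix}\bmod q. \tag{3}$$

Regard $M_I$ as a real matrix with entries in $\{0,\dots,q-1\}$, and let $M$ be block diagonal with these blocks. We call this the **binding mode**. In the **lossy mode**, used only in the proof, the blocks are uniform and independent of $Y$.

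The kernel of $M$ has dimension at least $t-Jd=s$. Append the rows $\mathbf e_1^\top,\mathbf e_2^\top,\dots$ until the kernel has dimension exactly $s-r$. This takes at most $Jd+r$ rows. Call the result $\widetilde M$, and define over the reals

$$H=\widetilde MY,\qquad \mathcal U=\{u(\mathbf x,\mathbf c):\widetilde M\mathbf x=H\mathbf c\},\qquad S=\tfrac12(\mathbf 1\mathbf 1^\top+bP). \tag{4}$$

**Remarks on the Construction.** The space $\mathcal U$ has dimension $s$ and contains $G\mathbf c=u(Y\mathbf c,\mathbf c)$ for all $\mathbf c$. Its vectors are constant on cells, so $P_{ii}\le1/b\le\mu s/n$. Hence $S$ is positive semidefinite with range $\mathcal U$, has entries in $[0,1]$, and has constant row sums. It is rational and can be computed from $(\widetilde M,H)$ in polynomial time. By Hoeffding's inequality the classes are balanced with high probability, so the instance is admissible.

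For any partition with indicators $\mathbf h_1,\dots,\mathbf h_r$ we have $\sum_k\mathbf h_k^\top S\mathbf h_k/\|\mathbf h_k\|^2\le(n+rb)/2$, with equality exactly when all $\mathbf h_k\in\mathcal U$. So when the margin is positive, the true partition is the unique optimum of both kernel $k$-means and normalized cut on $S$.

### 3.3 A Matching Algorithm

**Algorithm 1.** Set $\kappa=\lambda^{-1/4}$ and $m_0=\lfloor\kappa m\rfloor$.

1. Greedily match the first $m_0$ draws to the next $2m_0$ draws along labeled pairs, ignoring the values of the labels.
2. Let $\mathcal V$ consist of the $\mathbf u\in\mathcal U$ with $u_i=u_{i'}$ for all matched pairs labeled 1. Call two examples equivalent if all vectors of $\mathcal V$ agree on them. Let the *cores* $C_1,\dots,C_r$ be the $r$ largest equivalence classes, and let $W$ be the remaining examples.
3. Let $\mathcal A$ be the affine space of matrices $X\in\mathbb R^{n\times r}$ whose columns lie in $\mathcal U$, whose rows sum to 1, and whose rows on $C_k$ equal $\mathbf e_k^\top$.
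4. For each labeled pair among the last $m-3m_0$ draws that joins some $i\in W$ to $C_k$, add an equation to $\mathcal A$. If the label is 1, row $i$ must equal $\mathbf e_k^\top$. If it is 0, then $X_{ik}=0$.
5. *Fast version:* take any $X\in\mathcal A$ and assign each example to the largest entry of its row. *Exhaustive version:* search $\mathcal A$ for a 0/1 matrix. Output the label matrix of the resulting partition.

## 4 Theoretical Results

We first state the assumptions. With $q$ as above, $\mathrm{LWE}(\ell,w)$ is the problem of distinguishing $(A,\ \mathbf a^\top A+\mathbf e^\top\bmod q)$ from uniform. Here $A\in\mathbb Z_q^{\ell\times3w}$ and $\mathbf a\in\mathbb Z_q^\ell$ are uniform, and $\mathbf e$ has independent rounded $\mathcal N(0,\ell)$ entries.

**Assumption 1 (polynomial hardness).** For every $C$, all large $\ell$ and all $\ell\le w\le\ell^C$, circuits of size $\ell^C$ have advantage at most $\ell^{-C}$ on $\mathrm{LWE}(\ell,w)$.

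**Assumption 2 (near-exponential hardness).** For every $C$ and $\eta\in(0,1)$, all large $\ell$ and all $\ell\le w\le\ell^C$, circuits of size $2^{\ell^\eta}$ have advantage at most $2^{-\ell^\eta}$ on $\mathrm{LWE}(\ell,w)$.

These parameters lie in the range of Regev's quantum reduction from worst-case lattice problems with polynomial approximation factors [14]. Running times such as $2^{O(\ell/\ln\ln\ell)}$, known for small errors (see [20] and its references), are compatible with Assumption 2. Some assumption is unavoidable, since if P = NP then our instances can be solved efficiently without labels.

Our main result is the following lower bound.

**Theorem 1.** *There is $c_0=c_0(r,\mu_0)>0$ with the following property. Let $\lambda\ge1$ and fix $\alpha\in(0,1)$. In each case below there is a distribution over instances such that, for every learner of the stated size, with high probability the instance is admissible, has the stated margin, and*

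$$L\ \ge\ c_0\,e^{-\lambda}/\mu .$$

| Case | Assumption | Supervision | Size of learner | Margin |
|---|---|---|---|---|
| (a) | 1 | $\lambda\le\alpha\ln s$ | polynomial | $s^{-9\alpha}$ |
| (b) | 2 | $\lambda\le\alpha\ln s$ | $2^{s^\beta}$, for fixed $0<\beta<1-\alpha$ | $s^{-8}$ |
| (c) | 2 | $\lambda\le\ln\ln s$ | polynomial | $(\ln s)^{-32}$ |

Exact recovery also fails for $\lambda<1$, since a learner with more data can discard some. Case (c) shows that the hardness does not depend on a very small margin: $\mu s\ln\ln s$ examples are insufficient even at inverse polylogarithmic margin.

The next theorem allows the learner to choose its pairs.

**Theorem 2.** *Suppose Assumption 1 holds and fix $\delta\in(0,1)$. There is a distribution over instances that are, with high probability, admissible with margin $s^{-\delta}$, such that the following holds. Every polynomial-size learner that adaptively queries pairs involving at most $(1-\delta)s$ examples has $L\ge c_0\delta/\mu$ with high probability.*

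This is tight. The labels among $s$ examples whose rows in a basis matrix of $\mathcal U$ are linearly independent give $Z$ by linear algebra.

The upper bound needs no complexity assumption.

**Theorem 3.** *Let $\lambda\to\infty$. On every admissible instance, the following hold with high probability.*

1. *The fast version of Algorithm 1 runs in polynomial time and has $L\le e^{-(1-o(1))\lambda}/\mu$.*
2. *If $\lambda\ge(1+\delta)\ln s$ for a fixed $\delta>0$, the fast version outputs $Z$.*
3. *If the margin is positive, the exhaustive version outputs $Z$ in time $2^{s\,e^{-(1-o(1))\lambda}}\operatorname{poly}(s)$.*

Together the theorems describe admissible instances of positive margin. Under Assumption 1, the threshold for exact recovery in polynomial time is

$$m\,(1-e^{-4N/(rm)})=\mu s\ln s .$$

By (1), the fewest examples possible is $(1+o(1))\mu s\ln s$, and the fewest pairs is $(r/4+o(1))\mu s\ln s$. The choice $m=2\mu s\ln s$, $N=\frac r2\mu s\ln s$ comes within a factor 2 of both. So, for constant $\mu$ and success probability $1-o(1)$, the condition of [1] on $m$ can be improved only by a constant factor, and its condition on the pairs by a factor of order $\log^2 s$.

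Under Assumption 2, at $\lambda=\alpha\ln s$, exact recovery takes time $2^{s^{1-\alpha+o(1)}}$. At every smaller time exponent the best loss is $s^{-\alpha+o(1)}/\mu$, which polynomial time already attains.

**Sketch of Proofs.** In the binding mode, a secret combination of the rows of (3) computes a weighted Hamming distance to a union of classes, which gives the margin. In the lossy mode, $S$ reveals only $o(se^{-\lambda})$ bits about the classes, while the sample leaves $\Omega(se^{-\lambda})$ bits undetermined. A learner that succeeded in the binding mode would therefore distinguish the two modes. For Theorem 3, we show that the dimension of $\mathcal A$ decays geometrically.

## 5 Proofs

### 5.1 The Binding Mode Determines the Partition

**Lemma 1.** *Under (2), the binding instance has margin $w^{-8}$ with high probability.*

*Proof.* All noise entries have absolute value at most $\ell$, except with probability $2rte^{-\ell/2}=o(1)$. Assume this event.

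Let $\mathbf x\in\{0,1\}^t$, $\mathbf c\in\{0,1\}^r$ and $\mathbf z=Y\mathbf c-\mathbf x$. We claim that, for each group $I$,

$$M_I\mathbf z_I=0\quad\Longrightarrow\quad\mathbf z_I=0. \tag{5}$$

Put $\boldsymbol\sigma=2\mathbf c-\mathbf 1\in\{\pm1\}^r$. If $M_I\mathbf z_I=0$, then $A\mathbf z_I\equiv0$ and hence $(E+BY_I^\top)\mathbf z_I\equiv0\pmod q$. Multiplying by $\boldsymbol\sigma^\top$ gives

$$\sum_{j\in I}\omega_jz_j\equiv0\pmod q,\qquad \omega_j=B\sigma_{y_j}+(\boldsymbol\sigma^\top E)_j .$$

Since $|(\boldsymbol\sigma^\top E)_j|\le r\ell=B-1$, the weight $\omega_j$ has sign $\sigma_{y_j}$ and satisfies $1\le|\omega_j|\le2B$. Also $z_j=c_{y_j}-x_j\in\{0,\sigma_{y_j}\}$. So every term is nonnegative, and it is positive whenever $z_j\ne0$. The sum is at most $6wB$, which is less than $q$ because $\ell=o(w)$. It must therefore be zero, proving (5).

Now let $\mathbf h\in\{0,1\}^n$ and $\Delta=\|\mathbf h-P\mathbf h\|$. Write $P\mathbf h=u(\mathbf x',\mathbf c')$, and round it entrywise to a nearest 0/1 vector $\bar{\mathbf h}=u(\mathbf x,\mathbf c)$. Then $\|\bar{\mathbf h}-P\mathbf h\|\le\Delta$ and $\|\mathbf h-\bar{\mathbf h}\|\le2\Delta$.

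Because $M(Y\mathbf c'-\mathbf x')=0$, the vector $\mathbf z=Y\mathbf c-\mathbf x$ satisfies $M\mathbf z=M\mathbf v$, where

$$\mathbf v=Y(\mathbf c-\mathbf c')-(\mathbf x-\mathbf x').$$

We have $\|Y\|^2\le t$, and each anchor has $\Omega(t)$ cells. Hence $b\|\mathbf v\|^2=O(\Delta^2)$.

By (5) and integrality, each group with $\mathbf z_I\neq0$ contributes at least 1 to $\|M\mathbf z\|^2$. It contributes at most $3w$ to $\|\mathbf z\|^2$. Finally, $\|M\|^2\le3wdq^2=O(w^6)$. Therefore

$$\|\bar{\mathbf h}-G\mathbf c\|^2=b\|\mathbf z\|^2\le3wb\|M\mathbf v\|^2=O(w^7\Delta^2),$$

and $\|\mathbf h-G\mathbf c\|^2\le w^8\Delta^2$ for large $s$. ∎

### 5.2 The Lossy Mode Hides the Partition

Classes 1 and 2, and the cells and draws in them, are called *marked*. A marked draw is *exposed* if it forms a labeled pair with another marked draw. A random cell is *free* if it is marked and contains no exposed draw. Let $F$ be the set of free cells.

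**Lemma 2.** *If $\lambda\ge1$ and (2) holds, then $|F|\ge se^{-\lambda}/r$ with high probability.*

*Proof.* Condition (2) gives $\lambda\le\ln s$ and $se^{-\lambda}\to\infty$. Also $m\ge\mu s$ by (1). Write $\approx$ for equality up to a factor $1+O(s^{-1/3})$. With high probability, there are $t'\approx2t/r$ marked random cells, $\nu'\approx2\mu s/r$ marked cells, and $m'\approx2m/r$ marked draws. Condition on $Y$ and on which draws are marked.

The number $m''$ of exposed draws counts the non-isolated vertices of a random graph with $m'$ vertices and edge probability $\rho$. With $a=(1-\rho)^{m'-1}$,

$$\mathbb E m''=m'(1-a)\approx2\lambda\mu s/r .$$

Indeed, if $\rho\le s^{-1/3}$ then $-\ln a\approx4N/(rm)$, and concavity of $1-e^{-x}$ preserves this relative error. If $\rho>s^{-1/3}$, then both $a$ and $e^{-4N/(rm)}$ are $e^{-\Omega(s^{2/3})}$.

Two isolation indicators have covariance $\rho(1-\rho)^{2m'-3}$. So

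$$\operatorname{Var}m''=m'a(1-a)+m'a\Pr[\text{a given vertex has degree }1]\le2\,\mathbb Em''.$$

By Chebyshev's inequality, $m''\approx2\lambda\mu s/r$ with high probability.

Given also the pattern of labeled pairs, the exposed draws are independent and uniform over the marked cells. Thus $|F|$ has conditional mean

$$t'(1-1/\nu')^{m''}=(2/r+o(1))\,se^{-\lambda}.$$

The events that two given cells are missed are negatively correlated, so the variance is at most the mean. Chebyshev's inequality finishes the proof. ∎

The *verdict* of $Z'$ on a random cell $j$ is "class 1" if the average of $Z'$ over (cell $j$) × (anchor 1) is at least $1/2$. Otherwise it is "not class 1". On this block $Z$ is constant, and the block has $\Omega(\nu b^2)$ entries. Hence

$$L=\Omega\big(\#\{\text{wrong verdicts}\}/(\mu s)\big). \tag{6}$$

**Lemma 3.** *Consider the lossy mode, with $\lambda\ge1$ and (2). With high probability, a learner of any size makes at least $se^{-\lambda}/(4r)$ wrong verdicts. An adaptive learner as in Theorem 2 makes at least $\delta s/(2r)$ wrong verdicts with high probability.*

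*Proof.* Fix $\widetilde M$ and the learner's coins, which are independent of $Y$. Then $S$ depends on $Y$ only through $H$. This matrix has at most $r(2Jd+r)$ entries, each an integer in $[0,3wq]$. So it takes at most $2^D$ values, where

$$D=O(s\ell\ln w/w)=o(se^{-\lambda}).$$

For the first claim, condition on the draws, the pattern of labeled pairs, and the set of marked cells. These determine $F$. Condition also on the classes of all cells outside $F$. The classes on $F$ are then uniform on $\{1,2\}^F$.

Any labeled pair with one end in a free cell has its other end in an unmarked class, so its label is 0. The observed labels are therefore fixed by the conditioning, and the output depends only on $H$.

For each fixed value of $H$, Hoeffding's inequality shows that the resulting verdicts are wrong on fewer than $|F|/4$ free cells with probability at most $e^{-|F|/8}$. A union bound multiplies this by $2^D$. Lemma 2 gives the claim.

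For the second claim, fix a possible value $H_0$ of $H$. Run the learner on the similarity matrix built from $(\widetilde M,H_0)$, answering its queries according to $Y$ and enforcing its budget. Reveal the class of every cell that it touches.

At least $\delta s$ random cells remain untouched. Given the transcript, their classes are independent and uniform, so each verdict on them is wrong independently with probability at least $1/r$. Fewer than $\delta s/(2r)$ are wrong with probability at most $e^{-\delta s/(2r^2)}$. Take a union bound over the $2^D=e^{o(s)}$ values of $H_0$. ∎

### 5.3 Proof of Theorems 1 and 2

Consider a learner of size $T$. Given $(M,Y)$ and the random choices for the sample and the learner, a circuit of size $T+\operatorname{poly}(s)$ can build $S$, supply the labels, run the learner and count its wrong verdicts. Let this circuit accept when the count reaches the bound in Lemma 3. In the lossy mode it accepts with high probability.

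Pass from the binding mode to the lossy mode by replacing the $rJ$ rows of the matrices $RA+E$ with uniform rows, one at a time. Once all are replaced, adding $BY_I^\top$ leaves the blocks uniform and independent of $Y$.

Two consecutive hybrids can be simulated from one $\mathrm{LWE}(\ell,w)$ challenge. Use its first $|I|$ columns for $A$ and for the row being replaced, and generate everything else. By averaging, all other randomness can be fixed in the circuit. The acceptance probabilities in the two modes thus differ by at most $rJ\le rs$ times the best LWE advantage at size $T+\operatorname{poly}(s)$.

Whenever this difference is $o(1)$, Lemma 3 holds in the binding mode too. Then (6) gives the loss bound and Lemma 1 gives the margin. It remains to choose parameters.

**(a)** Let $\theta=\min\{\alpha/16,(1-\alpha)/2\}$, $\ell=\lceil s^\theta\rceil$ and $w=\lfloor s^{\alpha+2\theta}\rfloor$. Then $\ell\ln w/w=o(s^{-\alpha})$, so (2) holds, and $w^8\le s^{9\alpha}$. Every polynomial in $s$ is bounded by a polynomial in $\ell$, so Assumption 1 applies.

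**(b)** Fix $\theta\in(\beta,1-\alpha)$, and let $\ell=\lceil s^\theta\rceil$ and $w=s$. Then (2) holds. Apply Assumption 2 with $\eta\in(\beta/\theta,1)$.

**(c)** Let $\ell=\lceil\ln^2s\rceil$ and $w=\lfloor\ln^4s\rfloor$. Then $\ell\ln w/w=o(1/\ln s)$, so (2) holds. Apply Assumption 2 with $\eta=3/4$, for which $2^{\ell^\eta}$ is superpolynomial in $s$.

For Theorem 2, use the parameters of (a) with $\alpha=\delta/9$ and $\lambda=1$. ∎

### 5.4 Proof of Theorem 3

**The cores.** In Step 1, each of the first $m_0$ draws has at least $m_0$ unmatched candidates. The size $\tau$ of the matching therefore dominates a binomial variable with mean

$$m_0(1-e^{-\rho m_0})\ \ge\ (m_0/m)^2\,m(1-e^{-\rho m})\ \ge\ (1-o(1))\sqrt\lambda\,\mu s .$$

Here we used concavity and $\rho m\ge4N/(rm)$. So $\tau/s\to\infty$ in probability. Given the matching, its pairs of examples are independent and uniform on $[n]^2$.

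Build $\mathcal V$ one pair at a time. It always contains the columns of $G$, so equivalent examples share a class. Let $f_j$ be the fraction of ordered pairs that share a class but are not equivalent after $j$ steps. This sequence is nonincreasing, and the next pair lowers $\dim\mathcal V$ with probability $f_j$. Hence $\tau\,\mathbb E[f_\tau\mid\tau]\le s$, and $f_\tau\to0$ in probability.

If the largest equivalence class inside class $k$ has $a_kn$ elements, then $f_\tau\ge p_k^2-a_kp_k$. So with high probability the cores lie in distinct classes, and each has $(1/r-o(1))n$ elements. Condition on such an outcome, and number the classes so that $C_k$ lies in class $k$. Then $G\in\mathcal A$ throughout Step 4.

**The dimension of $\mathcal A$.** Let $\mathcal K$ be the direction space of the current $\mathcal A$. Its dimension is at most $rs$, and its elements vanish on the rows outside $W$. If $\mathcal K=0$ initially, we are done. Otherwise some nonzero $\mathbf u\in\mathcal U$ is supported on $W$. Since $u_i^2\le(\mu s/n)\|\mathbf u\|^2$, this forces $|W|\ge n/(\mu s)$, and so $m|W|/n\ge\lambda\to\infty$.

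With high probability, then, the last $m-3m_0$ draws include $m_W\ge(1-o(1))m|W|/n$ draws in $W$ and $(1-o(1))m/r$ draws in each core. Condition on which of these sets contains each draw.

The draws in $W$ are now independent and uniform on $W$. Each is joined to each core by a labeled pair, independently, with probability at least $\pi=1-e^{-(1-o(1))\rho m/r}$. Put $\pi'=1-(1-\pi)^2$. Then $m\pi'\ge(1-o(1))\lambda\mu s$.

Process the draws in $W$ one at a time. Let $d_i$ be the rank of the map that sends $X\in\mathcal K$ to its $i$-th row. By coherence, this map has squared operator norm at most $\mu s/n$. Summing the squared Hilbert–Schmidt norms over $i$ gives

$$\dim\mathcal K\le\frac{\mu s}{n}\sum_{i\in W}d_i .$$

Suppose the next draw is $i$. If it is joined to the core of its own class, the dimension falls by $d_i$. Otherwise, recall that rows of elements of $\mathcal K$ sum to zero. The other $r-1$ entries therefore determine row $i$, and some $d_i$ of them are linearly independent functionals on $\mathcal K$. Each of these is set to zero with probability at least $\pi$.

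The expected fall at $i$ is thus at least $(\pi+(1-\pi)\pi)d_i=\pi'd_i$. Averaging over $i$,

$$\mathbb E[\text{fall in dimension}\mid\mathcal K]\ \ge\ \frac{\pi'}{|W|}\sum_{i\in W}d_i\ \ge\ \frac{\pi' n}{\mu s|W|}\dim\mathcal K . \tag{7}$$

After all but $\lceil\kappa m_W\rceil$ of these draws, (7) yields

$$\mathbb E\dim\mathcal K\le rs\,e^{-(1-o(1))\lambda}. \tag{8}$$

Let $n_*$ be the number of rows on which the final $\mathcal K$ is not identically zero. At every step $\sum_id_i\ge n_*$. Summing the first inequality of (7) over the last $\lceil\kappa m_W\rceil$ draws, and comparing with (8), gives

$$\frac{\kappa m_W\pi'}{|W|}\,\mathbb En_*\le rs\,e^{-(1-o(1))\lambda}.$$

The coefficient on the left is at least $(1-o(1))\lambda^{3/4}\mu s/n$. Apply Markov's inequality and absorb the factors $r$ and $\lambda$ into the exponent. With high probability, the final space satisfies

$$\dim\mathcal K\le s\,e^{-(1-o(1))\lambda},\qquad n_*/n\le e^{-(1-o(1))\lambda}/\mu .$$

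**The three claims.** Every $X\in\mathcal A$ agrees with $G$ outside $n_*$ rows, so the fast version has $L\le2n_*/n$. This proves claim 1. Under the hypothesis of claim 2, the dimension is less than 1, so $\mathcal A=\{G\}$.

For claim 3, choose $\dim\mathcal K$ entries that parametrize $\mathcal A$ and try all 0/1 values for them. This finds every 0/1 matrix in $\mathcal A$. When the margin is positive, the columns of such a matrix are unions of classes, and its rows on the cores force it to equal $G$. ∎

## 6 Conclusions

For a fixed number of balanced classes and coherence bounded away from 1, we have shown under LWE that the order $\mu s\log s$ of labeled examples in [1] is optimal for efficient learners, even on instances where the similarity matrix already determines the answer. Under near-exponential hardness, the role of the labels on these instances is described exactly: they reduce the logarithm of the running time from about $s$ to about $se^{-\lambda}$.

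Our lower bounds use margins that tend to zero. It remains open whether a constant margin allows efficient recovery from $O(\mu s)$ random examples.
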